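# The Optimal Regret of Regression-Based Contextual Combinatorial Semi-bandits on Every Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual combinatorial semi-bandits (CCSB), in which a learner sees a context, plays a feasible set of $m$ out of $A$ arms, and observes their rewards. The mean rewards are given by an unknown member of a class of $N$ functions. Qin and Zhang (2026a) reduce this problem to regression, obtain regret $\tilde O(\sqrt{mAT\log N})$, and prove a matching lower bound for one particular action set. We determine how far regression can go on every action set $\mathcal S$ of $m$-element actions. After a polynomial burn-in, the optimal regret is $\tilde\Theta(W\sqrt{T\log N})$, where
$$W=\max_{\bar p\in\mathrm{Conv}(\mathcal S)}\sum_a\sqrt{\bar p(a)(1-\bar p(a))}.$$
The upper bound uses least squares and at most one reward per round. The lower bound holds even if the learner sees all $A$ rewards and makes $N^{\Omega(1/\log^2T)}$ calls to an exact minimizer of arbitrary convex losses. Thus no efficient reduction to regression improves the $\sqrt{mA}$ factor on slates or grid paths, beyond logarithms. On unordered slates, this leaves every such reduction up to a factor $\tilde\Omega(\sqrt m)$ above the minimax regret.

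## 1 Introduction

CCSB models decisions that consist of several parts, each with its own feedback. A recommender fills a page and sees which items are clicked. A navigation system chooses a route and sees the cost of each segment. Practical algorithms for these problems fit a reward model by regression and turn its predictions into a randomized action.

The SquareCB.Comb algorithm of Qin and Zhang (2026a) follows this pattern. Its regret is $\tilde O(\sqrt{mAT\log N})$, and the authors show that no learner does better when the actions are $A/m$ disjoint paths. Their applications concern other action sets, where the bound can be loose. For example, if every $m$-subset is feasible, a learner that enumerates the function class attains $O(\sqrt{(A+m^2)T\log N})$ (Proposition 4).

The factor $\sqrt m$ enters their analysis through the regression oracle, whose error grows with the number of rewards per round. One might hope to remove it by sampling more carefully, reweighting or decorrelating the observations, changing the loss, or calling the oracle more often. We show how much these changes can achieve.

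**Our contributions.** The answer is governed by $W=W(\mathcal S)$, the largest total standard deviation that the coordinates of a random action can have.

- We prove a lower bound of $\tilde\Omega(W\sqrt{T\log N})$ for learners that access the class through convex loss minimization and online regression (Theorem 3). It holds with i.i.d. data and full information. This is our main result.
- We match it with a reweighted form of SquareCB.Comb that reads at most one reward per round (Theorems 1 and 2). In the worst case, a regression-based learner therefore gains only logarithmic factors from all the other rewards.
- For slates and grid paths, $W$ has order $\sqrt{m(A-m)}$, so the bound of Qin and Zhang is the limit of the method when $m\le A/2$. For other action sets, our algorithm improves their bound by a factor as large as $\Omega(\sqrt m)$.

| Result | Action set | Access to the class | Feedback | Regret $/\sqrt{T\log N}$ |
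|---|---|---|---|---|
| Qin and Zhang (2026a) | any | least squares | semi-bandit | $\tilde O(\sqrt{mA})$ |
| Qin and Zhang (2026a) | disjoint paths | unrestricted | semi-bandit | $\tilde\Omega(\sqrt{mA})$ |
| Exp4 (Proposition 4) | $m$-sets | enumeration | semi-bandit | $O(\sqrt{A+m^2})$ |
| **Theorems 1 and 2** | any | least squares | one played arm | $\tilde O(W)$ |
| **Theorem 3** | any | all convex losses | all arms | $\tilde\Omega(W)$ |

*Table 1: Comparison of regret bounds for actions of size $m$.*

## 2 Related Work

**CCSB with regression oracles.** For ordinary contextual bandits, reductions to online regression (Foster and Rakhlin, 2020) and offline regression (Simchi-Levi and Xu, 2022) attain the minimax rate. Qin and Zhang (2026a) extend both to CCSB, and our algorithm modifies their log-barrier rule. Yin, Qin and Zhang (2026) use nonuniform regression weights to obtain first-order bounds.

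Zhang et al. (2023) reduce bandits with side observations to regression, and our centered coverage resembles their convex program. Their bounds depend on the oracle's regret summed over all observed arms, so they do not conflict with Theorem 3.

**CCSB with policy classes.** Kale, Reyzin and Schapire (2010) extend Exp4 (Auer et al., 2002) to slates. Wen (2025) shows that negatively correlated sampling improves the variance of reward estimates in semi-bandits with feedback graphs. Proposition 4 is a routine combination of these ideas. We include it as a benchmark and claim no novelty for it.

**Lower bounds for oracles and convex losses.** Hazan and Koren (2016) prove lower bounds for online learning when the class is hidden behind an optimization oracle. We use this style of model, but with stochastic, realizable data. Our construction also builds on a familiar weakness of convex losses: they cannot ignore a few large errors (Long and Servedio, 2010). The truncated sign vector in Lemma 7 follows the rounding of Nemirovski, Roos and Terlaky (1999).

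## 3 Preliminaries

**Basic notations.** We identify an action $s\in\mathcal S\subseteq\{0,1\}^A$ with its set of arms and write $\bar{\mathcal S}=\mathrm{Conv}(\mathcal S)$. Logarithms are natural. The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\log(AT)$. A distribution is *symmetric* if it is invariant under negation. We write $\Sigma^+$ for the pseudoinverse of $\Sigma$.

**Interaction protocol.** In round $t\le T$, the learner sees $x_t\in\mathcal X$ and plays $s_t\in\mathcal S$. It then observes the coordinates of $r_t\in[0,1]^A$ that belong to $s_t$. These coordinates may be dependent. Let $\mathcal F$ be a class of at most $N$ functions $\mathcal X\times[A]\to[0,1]$.

**Assumption 1 (Realizability).** Some $f^\star\in\mathcal F$ satisfies $\mathbb E[r_t\mid\text{past},x_t,s_t]=f^\star(x_t,\cdot)$ for all $t$.

**Assumption 2 (Action size).** Every action has exactly $m$ arms. Every arm belongs to some action and is absent from another.

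The second condition only removes arms that do not affect the regret, which is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\max_{s\in\mathcal S}\langle f^\star(x_t,\cdot),s-s_t\rangle .$$

**Running examples.** Define
$$W=\max_{\bar p\in\bar{\mathcal S}}\sum_a\sqrt{\bar p(a)(1-\bar p(a))}.\tag{1}$$
Evaluating (1) at the midpoint of two actions gives $W\ge|s\setminus s'|$. Hence $W\ge1$, and the regret of one round is at most $W$. By Cauchy–Schwarz, $W\le\sqrt{m(A-m)}$, with equality if $\bar{\mathcal S}$ contains a constant vector.

- *Unordered $m$-sets of $n$ items.* Here $A=n$ and $W=\sqrt{m(n-m)}$.
- *Ordered $m$-slates of $n$ items.* Here $A=mn$ and $W=m\sqrt{n-1}$.
- *Monotone paths across an $n\times n$ grid.* Here $\sqrt{m(A-m)}=2(n-1)^{3/2}$. Averaging the $n$ paths that traverse a whole row gives $W\ge(n-1)^{3/2}$.
- *A chain of $m$ stages with $k_i$ parallel edges in stage $i$.* Here $W=\sum_i\sqrt{k_i-1}$. If $k_1=m^2$ and all other $k_i=2$, then $W\le2m$, whereas $\sqrt{mA}\ge m^{3/2}$.

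**Regression oracles.** A *convex query* assigns to each context a convex loss $\ell_x:[0,1]^A\to(-\infty,\infty]$ that is finite on $(0,1)^A$. All but finitely many of these losses are zero. An *offline oracle* returns a full description of some minimizer of
$$\sum_x\ell_x(f(x,\cdot))\quad\text{over }f\in\mathcal F.$$
This covers weighted and generalized least squares, regression on slate totals, log loss, quantile loss, and convex ranking or classification surrogates. The query need not come from real data.

A *batch-mode online oracle* with batch size $B$ repeatedly outputs a predictor and then receives at most $B$ labeled examples in $\mathcal X\times[A]\times[0,1]$. We call it *valid* if its square-loss regret against $\mathcal F$ is at most $5B\log N$ on every sequence. This is the assumption of Qin and Zhang with an explicit constant. The loss of a batch is $\frac1{2B}$-exp-concave, so exponential weights has regret at most $2B\log N$ (Cesa-Bianchi and Lugosi, 2006, Theorem 3.2 and Proposition 3.1).

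**Definition.** A *regression-based learner* knows $\mathcal S,\mathcal X,T,N$ and accesses $\mathcal F$ only through an offline oracle and any number of copies of valid online oracles. Each query or batch counts as one call. The learner's own computation is unrestricted.

## 4 Proposed Algorithm

Let $p^\circ$ attain the maximum in (1), and define the arm weights
$$u(a)=\sqrt{\frac{1-p^\circ(a)}{p^\circ(a)}} .$$
Lemma 5 shows that these weights are positive and finite, and that they sum to at most $2W$ on every action.

> **Algorithm 1.** Given $\gamma>0$, do the following in each round $t$.
>
> 1. Receive a predictor $\hat f_t$ and the context $x_t$.
> 2. Compute
> $$\bar p_t=\arg\max_{\bar p\in\bar{\mathcal S}}\ \langle\hat f_t(x_t,\cdot),\bar p\rangle+\frac1\gamma\sum_a\frac{\log\bar p(a)-\bar p(a)}{u(a)}.\tag{2}$$
> 3. Play a random action $s_t$ with mean $\bar p_t$.
> 4. Select at most one arm of $s_t$, choosing $a\in s_t$ with probability $u(a)/(2W)$. If $a$ is selected, record the example $(x_t,a,r_t(a))$.

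As in Mode 1 of SquareCB.Comb, each round requires one concave maximization over $\bar{\mathcal S}$ and one sample with given marginals. The weights are computed once.

### 4.1 Regret Analysis

**Theorem 1 (Online oracle).** Suppose that the recorded examples are passed to an online oracle with batch size one and regret at most $\mathrm{Reg}_{\rm sq}$. With $\gamma=2\sqrt{T/\mathrm{Reg}_{\rm sq}}$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}(T)]\le2W\sqrt{T\,\mathrm{Reg}_{\rm sq}}.$$
For a valid oracle, this is $O(W\sqrt{T\log N})$.

**Theorem 2 (Offline oracle).** Suppose that the pairs $(x_t,r_t)$ are i.i.d. An epoch-based form of Algorithm 1 makes $O(\log T)$ offline least-squares calls and has expected regret $O(W\sqrt{T\log(NT)})$.

### 4.2 Proof sketch of Theorem 1

The optimality condition for (2) bounds the regret of a round by
$$\frac{2W}\gamma+\frac\gamma4\sum_au(a)\bar p_t(a)\big(\hat f_t(x_t,a)-f^\star(x_t,a)\big)^2 .$$
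Arm $a$ is recorded with probability $u(a)\bar p_t(a)/(2W)$. The sum is therefore $2W$ times the oracle's expected error in that round. Appendix A proves both theorems.

## 5 Lower Bound

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $\mathcal S$ satisfy Assumption 2, let $T\ge2$, and suppose that
$$C\log^3T\le\log N\le T/A^4 .$$
Consider any regression-based learner that makes at most $N^{c/\log^2T}$ calls. There are a class $\mathcal F$ of size at most $N$, valid oracles for it, and a realizable environment with i.i.d. pairs $(x_t,r_t)$ such that
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{c\,W\sqrt{T\log N}}{\log^4T}.$$
This holds even if the learner knows the context distribution and observes all of $r_t$ after each round.

The proof is in Appendix B. The class consists of a random function $f^\star$ and a fixed set of *decoys*, each equal to $1/2$ outside a few contexts. The values of $f^\star$ are independent across contexts, so the learner cannot generalize unless an oracle reveals $f^\star$. We show that, on any convex query, some decoy does at least as well as $f^\star$ with overwhelming probability.

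A decoy can choose its best value on the few contexts it uses. To defeat the decoys, a query must therefore cap the gain available at a typical context. By convexity, it cannot also cap the loss from moving in the opposite direction. We give $f^\star$ heavy-tailed fluctuations, so this asymmetry gives it a negative drift.

The observations could offset that drift, since they carry information about $f^\star$. We prevent this by giving the signal and the noise the same covariance. To first order, an observation then shifts the posterior mean only along the observed noise vector. We arrange that $f^\star$ may fluctuate heavily along this vector too.

**Optimality and efficiency.** Theorems 1–3 identify the regret of regression-based learners up to logarithmic factors. It can be well above the regret of unrestricted learners.

**Proposition 4 (Benchmark).** On unordered $m$-sets with semi-bandit feedback, a learner that enumerates $\mathcal F$ has expected regret at most $\sqrt{2(A+m^2)T\log N}$.

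For example, take $A=m^2$, $N=2^A$ and $T=A^5$. Unless it makes $\exp(\tilde\Omega(A))$ calls, a regression-based learner has worst-case regret $\tilde\Omega(\sqrt m)$ times the minimax regret for this action set. This is consistent with the optimality theorem of Qin and Zhang, which takes the worst case over action sets.

**Scope.** Convexity cannot be dropped from Theorem 3. With full information and i.i.d. data, one nonconvex query finds the function whose greedy actions had the largest past reward. Following that function gives regret $O(m\sqrt{T\log N})$, by Hoeffding's inequality and a union bound. On slates this can be far below $W\sqrt{T\log N}$.

Our construction uses rewards that are dependent across arms. It does not restrict algorithms that exploit the description of a particular class. We have not optimized the logarithms or the burn-in $A^4\log N$.

## Appendix A: Regret Guarantees of Algorithm 1

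### A.1 Lemmas about the weighted log-barrier

**Lemma 5.** All coordinates of $p^\circ$ lie in $(0,1)$. For every $\bar q\in\bar{\mathcal S}$,
$$\sum_a\Big(u(a)\bar q(a)+\frac{1-\bar q(a)}{u(a)}\Big)\le2W .$$

*Proof.* By Assumption 2, the average of all actions has every coordinate in $(0,1)$. The function $\sqrt{p(1-p)}$ has infinite slope at both endpoints. If $p^\circ$ had a coordinate equal to $0$ or $1$, a small step toward that average would increase (1).

The gradient of (1) at $p^\circ$ is $(u-1/u)/2$, so $\langle u-1/u,\bar q-p^\circ\rangle\le0$. The displayed sum is therefore largest at $\bar q=p^\circ$, where it equals $2W$. ∎

Define the centered coverage
$$\mathsf C(\bar p,\bar q)=\sum_a\frac{(\bar q(a)-\bar p(a))^2}{u(a)\bar p(a)} .$$
For $e\in\mathbb R^A$ and $\lambda>0$, the AM–GM inequality gives
$$|\langle e,\bar q-\bar p\rangle|\le\frac{\mathsf C(\bar p,\bar q)}\lambda+\frac\lambda4\sum_au(a)\bar p(a)e(a)^2.\tag{3}$$

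**Lemma 6.** If $\bar p$ solves (2) for the prediction vector $\hat g$, then every $\bar q\in\bar{\mathcal S}$ satisfies
$$\gamma\langle\hat g,\bar q-\bar p\rangle+\mathsf C(\bar p,\bar q)\le2W.$$

*Proof.* The solution has positive coordinates, and first-order optimality gives
$$\gamma\langle\hat g,\bar q-\bar p\rangle+\sum_a\frac{(1-\bar p(a))(\bar q(a)-\bar p(a))}{u(a)\bar p(a)}\le0 .$$
For $p,q\in[0,1]$, we have $(q-p)^2\le(1-p)(q-p)+p(1-q)$. The left side of the claim is thus at most $\sum_a(1-\bar q(a))/u(a)$. Lemma 5 bounds this by $2W$. ∎

### A.2 Proof of Theorem 1

Let $e_t=\hat f_t(x_t,\cdot)-f^\star(x_t,\cdot)$. Take $\bar q$ to be an optimal action, and combine Lemma 6 with (3) for $\lambda=\gamma$. This gives
$$\langle f^\star(x_t,\cdot),\bar q-\bar p_t\rangle\le\frac{2W}\gamma+\frac\gamma4\sum_au(a)\bar p_t(a)e_t(a)^2 .$$
By realizability, the oracle's conditional expected excess loss over $f^\star$ in round $t$ is $\frac1{2W}\sum_au(a)\bar p_t(a)e_t(a)^2$. Summing over rounds, we obtain
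$$\mathbb E[\mathrm{Regret}(T)]\le\frac{2WT}\gamma+\frac{\gamma W}2\mathrm{Reg}_{\rm sq}=2W\sqrt{T\,\mathrm{Reg}_{\rm sq}}.\qquad∎$$

### A.3 Proof of Theorem 2

We use the epoch induction of Simchi-Levi and Xu (2022) and Qin and Zhang (2026b). Epoch $j$ has $2^j$ rounds and uses $\gamma_j=c_0\sqrt{2^j/\log(NT)}$ for a small constant $c_0$. Its predictor $\hat f_j$ is the least-squares fit to the examples recorded in epoch $j-1$, with $\hat f_1=0$. Let $\pi_j(x)$ be the resulting solution of (2).

For a policy $\pi:\mathcal X\to\bar{\mathcal S}$, let $\Delta(\pi)\ge0$ be its expected regret per round, and let $\mathsf C_j(\pi)=\mathbb E_x\mathsf C(\pi_j(x),\pi(x))$.

We need the following standard bound, which is the case $m=1$ of the semi-bandit estimation lemma of Qin and Zhang (2026a). Suppose that each of $n$ i.i.d. rounds records at most one arm, chosen independently of the rewards given the context. With probability at least $1-\beta$, the least-squares fit $\hat f$ satisfies
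$$\mathbb E_x\sum_a\Pr(a\text{ is recorded}\mid x)\,(\hat f(x,a)-f^\star(x,a))^2\lesssim\frac{\log(N/\beta)}n .$$
Put $e_j=\hat f_j-f^\star$. For small enough $c_0$, with probability at least $1-1/T$, every epoch $j\ge2$ satisfies
$$\mathbb E_x\sum_au(a)\,\pi_{j-1}(x)(a)\,e_j(x,a)^2\le W/\gamma_j^2 .$$
On this event, (3) with $\lambda=4\gamma_j$ gives, for every $\pi$,
$$\gamma_j\,|\mathbb E_x\langle e_j,\pi-\pi_{j-1}\rangle|\le\tfrac14\mathsf C_{j-1}(\pi)+W .$$
Apply this to both $\pi$ and $\pi_j$, and use Lemma 6:
$$\gamma_j\big(\Delta(\pi_j)-\Delta(\pi)\big)+\mathsf C_j(\pi)\le4W+\tfrac14\mathsf C_{j-1}(\pi)+\tfrac14\mathsf C_{j-1}(\pi_j).$$

We claim that $\mathsf C_j(\pi)\le8W+2\gamma_j\Delta(\pi)$ for all $\pi$. Lemma 6 proves this for $j=1$. If it holds for $j-1$, the last display yields
$$\tfrac12\gamma_j\Delta(\pi_j)+\mathsf C_j(\pi)\le8W+\tfrac32\gamma_j\Delta(\pi),$$
which proves it for $j$. Taking $\pi$ to be optimal also gives $\Delta(\pi_j)\le16W/\gamma_j$.

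Summing over epochs gives $O(W\sqrt{T\log(NT)})$. The first epoch and the failure event contribute $O(W)$. ∎

## Appendix B: Lower Bound for Regression-Based Learners

Throughout this appendix, set
$$d=\Big\lfloor\frac{\log N}{5\log T}\Big\rfloor,\qquad\Lambda=\lceil1000\log T\rceil,\qquad L=\sqrt{2\log(24A)} .$$
Let $R=2^J$ be the power of two in $[9\sqrt{T/d},\,18\sqrt{T/d})$, and set
$$\delta=\frac1{16\Lambda^3R},\qquad\varepsilon=\frac1{2000\Lambda}.$$
For large enough $C$, the hypotheses of Theorem 3 imply
$$T\ge16,\qquad1\le d\le T/A^4,\qquad9A^2\le R\le T,\qquad\Lambda\ge\max(1000,J+1).$$

### B.1 The construction

We first build a bounded noise distribution and a signal distribution with the same covariance. This is the step in which $W$ enters.

**Lemma 7.** There are symmetric distributions $\nu$ on $[-1,1]^A$ and $\mu$ on $\mathbb R^A$, with at most $4A^4$ and $4A$ atoms respectively, that have the same covariance $\Sigma$ and satisfy the following.

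1. For all $y$, $\mathbb E_\nu\langle y,\omega\rangle^4\le12(y^\top\Sigma y)^2$.
2. All atoms $\theta$ of $\mu$ and $\omega$ of $\nu$ lie in the range of $\Sigma$. They satisfy $|\theta^\top\Sigma^+\omega|\le3A$ and $\|\theta\|_\infty\le2\sqrt A$.
3. $\mathbb E_\mu\max_{s\in\mathcal S}\langle\theta,s\rangle\ge W/(8L)$.

*Proof.* The set $\bar{\mathcal S}$ has dimension at most $A-1$. By Carathéodory's theorem, $p^\circ$ is a mixture of $k\le A$ actions $s_1,\dots,s_k$. Average the mixture weights with the uniform weights to obtain $q_i\ge1/(2A)$, and let $\bar q=\sum_iq_is_i$. All coordinates of $\bar q$ lie in $(0,1)$. Define
$$\zeta_i(a)=\frac{s_i(a)-\bar q(a)}{\sqrt{\bar q(a)(1-\bar q(a))}},\qquad\Gamma=\sum_iq_i\zeta_i\zeta_i^\top .$$
The matrix $\Gamma$ has unit diagonal. Since the objective in (1) is concave and nonnegative,
$$\sum_iq_i\langle\zeta_i,s_i-\bar q\rangle=\sum_a\sqrt{\bar q(a)(1-\bar q(a))}\ge W/2.\tag{4}$$

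*The noise.* Let $G=\sum_i\eta_i\sqrt{q_i}\,\zeta_i$, where the $\eta_i$ are independent fair signs. Then
$$\mathbb EGG^\top=\Gamma,\qquad\mathbb E\langle y,G\rangle^4\le3(y^\top\Gamma y)^2,\qquad GG^\top\preceq A\Gamma,$$
where the last bound is Cauchy–Schwarz. Hoeffding's inequality gives $\Pr(\|G\|_\infty>L)\le2Ae^{-L^2/2}=1/12$.

Put $\omega=(G/L)\,\mathbb I\{\|G\|_\infty\le L\}$ and $\Sigma=\mathbb E\omega\omega^\top$. By Cauchy–Schwarz, truncation removes at most a fraction $\sqrt{3/12}=1/2$ of $\mathbb E\langle y,G\rangle^2$. Thus $\Sigma\succeq\Gamma/(2L^2)$. This gives property 1 and $\omega\omega^\top\preceq2A\Sigma$.

By Carathéodory's theorem, some distribution on at most $A^4+A^2+1\le2A^4$ of these atoms has the same second and fourth moments. Let $\nu$ be its symmetrization.

*The signal.* Write the positive semidefinite matrix $2\Sigma-\Gamma/L^2$ as $\sum_{j=1}^Av_jv_j^\top$. With probability $1/2$, let $\theta=\pm\zeta_i/L$ with $i\sim q$. Otherwise, let $\theta=\pm\sqrt A\,v_j$ with $j$ uniform. The signs are fair. The resulting law $\mu$ has covariance $\Sigma$.

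Each pair $\pm\theta$ has mass at least $1/(4A)$, so $\theta\theta^\top\preceq4A\Sigma$. Hence $\theta^\top\Sigma^+\theta\le4A$, and likewise $\omega^\top\Sigma^+\omega\le2A$. Together with $\Sigma_{aa}\le1$, these bounds give property 2.

Finally, $\max_s\langle\theta,s\rangle+\max_s\langle-\theta,s\rangle$ is always nonnegative. For $\theta=\zeta_i/L$, it is at least $\langle\zeta_i,s_i-\bar q\rangle/L$. Property 3 now follows from (4). ∎

Let $\rho$ be the distribution that gives mass $4^{-j-1}$ to each of $2^j$ and $-2^j$ for $0\le j\le J$, and the remaining mass to $0$. Then $\mathbb E_\rho\tau^2=(J+1)/2\le\Lambda/2$.

**The environment.** Contexts are uniform on $\mathcal X=[T]$. Rewards have the form $r_t=\frac12(\mathbf 1+\xi_t)$, where $\xi_t\in\operatorname{supp}\nu$. Before play begins, each context $x$ independently receives one of two hidden types, with equal probabilities.

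- *Signal.* Draw $\theta_x\sim\mu$. At each visit, draw $\xi$ afresh with
$$\Pr(\xi=\omega)=\nu(\omega)\,(1+\delta\,\theta_x^\top\Sigma^+\omega).$$
- *Camouflage.* Draw $\omega_x\sim\nu$ and $\tau_x\sim\rho$ independently, and set $\theta_x=\tau_x\omega_x$. At each visit, draw $\xi\sim\nu$ with probability $1-1/\Lambda$. Otherwise set $\xi=\eta\,\omega_x$, where $\Pr(\eta=\pm1)=\frac12(1\pm\Lambda\delta\tau_x)$.

These are probability distributions because $3A\delta\le1$ and $\Lambda\delta R\le1$. In both cases, $\xi$ has mean $\delta\theta_x$. The mean reward is therefore
$$f^\star(x,\cdot)=\tfrac12(\mathbf 1+\delta\theta_x).$$

**The class.** Let $\mathcal Z$ be the set of possible values of $\theta_x$. It contains $0$, lies in $[-R,R]^A$, and has at most $4A+4A^4(2J+3)\le T^3$ elements.

A *decoy* is a function $f(x,\cdot)=\frac12(\mathbf 1+\delta z_x)$ in which every $z_x\in\mathcal Z$ and at most $d$ of the $z_x$ are nonzero. Let $\mathcal F_0$ be the set of decoys, and let $\mathcal F=\mathcal F_0\cup\{f^\star\}$. All these functions take values in $(0,1)$, and
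$$|\mathcal F|\le(T|\mathcal Z|)^d+1\le T^{5d}\le N .$$

### B.2 Negative drift at one context

Let $\chi(z)=\max(-1,\min(1,z))$, and define
$$\Psi(z)=\chi(z)+4\varepsilon\chi(z)^2-\mathbb I\{z\le-2\}.$$
The number $\psi=\chi(z)-\mathbb I\{z\le-2\}$ satisfies $\psi\ge\min(z,1)$ and $\psi^2\le4\chi(z)^2$. Since $e^v\le1+v+v^2$ for $|v|\le1$,
$$e^{\varepsilon\min(z,1)}\le1+\varepsilon\Psi(z).\tag{5}$$

**Lemma 8 (Drift along a line).** Suppose that $|h(\tau)-1|\le|\tau|/(8\Lambda R)$ on the support of $\rho$. For every $\alpha\in\mathbb R$,
$$\mathbb E_\rho[h(\tau)\Psi(\alpha\tau)]\le\frac1{R^2}-\frac{\chi(\alpha)^2}{256}.$$

*Proof.* Write $b=|\chi(\alpha)|$. On the support of $\rho$, we have $|\chi(\alpha\tau)|\le b|\tau|$ and $h\in[1/2,3/2]$. We bound the three terms of $\Psi$ in turn.

By symmetry of $\rho$,
$$\mathbb E[h\,\chi(\alpha\tau)]=\mathbb E[(h-1)\chi(\alpha\tau)]\le\frac{b\,\mathbb E\tau^2}{8\Lambda R}\le\frac b{16R}\le\frac{b^2}{512}+\frac1{2R^2}.$$
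The second term satisfies
$$4\varepsilon\,\mathbb E[h\,\chi(\alpha\tau)^2]\le3\varepsilon\Lambda b^2\le\frac{b^2}{512}.$$

For the third term, suppose first that $|\alpha|\ge2/R$. The least $j\ge0$ with $2^j|\alpha|\ge2$ satisfies $j\le J$ and $2^j\le4/b$. Hence $\Pr(\alpha\tau\le-2)\ge4^{-j-1}\ge b^2/64$. If instead $|\alpha|<2/R$, then $b^2<4/R^2$. In both cases,
$$\mathbb E[h\,\mathbb I\{\alpha\tau\le-2\}]\ge\frac{b^2}{128}-\frac1{32R^2}.$$
Combining the three bounds proves the lemma. ∎

**Lemma 9 (Drift under the posterior).** Condition on the observations $\xi_1,\dots,\xi_n$ at a context $x$, where $0\le n\le\Lambda$. For every $y\in\mathbb R^A$, the variable $Z=\langle y,\theta_x\rangle$ satisfies
$$\mathbb E\,\Psi(Z)\le\frac2{R^2},\qquad\Pr(Z\le0)\ge\frac14 .$$

*Proof.* Divide the joint law of $\theta_x$ and the observations by $\frac12\prod_i\nu(\xi_i)$. This expresses the unnormalized posterior as a sum of components.

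The signal component is $H(\theta)\mu(d\theta)$, where
$$H=\prod_{i=1}^n(1+U_i),\qquad U_i=\delta\,\theta^\top\Sigma^+\xi_i .$$

The camouflage components are indexed by the direction $\omega$, the set $I\subseteq[n]$ of visits that used this direction, and the signs $\eta\in\{\pm1\}^I$. Each is the image of $w\,h(\tau)\rho(d\tau)$ under $\tau\mapsto\tau\omega$, where
$$w=\nu(\omega)\Big(1-\frac1\Lambda\Big)^{n-|I|}\prod_{i\in I}\frac{\mathbb I\{\xi_i=\eta_i\omega\}}{2\Lambda\,\nu(\xi_i)},\qquad h(\tau)=\prod_{i\in I}(1+\eta_i\Lambda\delta\tau).$$
Let $w_{\rm tot}$ be the sum of these weights $w$. Lemma 8 applies to each $h$, because
$$|h(\tau)-1|\le e^{\Lambda^2\delta|\tau|}-1\le2\Lambda^2\delta|\tau|=\frac{|\tau|}{8\Lambda R}.$$

Put $\kappa=3A\Lambda\delta$. Since $R\ge9A^2$ and $\Lambda\ge1000$, we have $\kappa\le10^{-7}/\sqrt R$. Property 2 of Lemma 7 gives
$$|U_i|\le\kappa/\Lambda,\qquad\Big|H-1-\sum_iU_i\Big|\le\kappa^2 .$$

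Every component is thus a symmetric measure multiplied by a density in $[1/2,3/2]$. It follows that $\Pr(Z>0)\le3\Pr(Z<0)$, which proves the second claim. It also follows that the total mass is at least $(1+w_{\rm tot})/2$. For the first claim, it therefore suffices to bound the unnormalized integral of $\Psi(Z)$ by $(1+w_{\rm tot})/R^2$. Write
$$b=\min\big(1,\sqrt{y^\top\Sigma y}\big),\qquad b_i=|\chi(\langle y,\xi_i\rangle)| .$$

*Camouflage components.* We have $(1-1/\Lambda)^n\ge1/4$. So the component with $I=\emptyset$ and direction $\omega$ has weight at least $\nu(\omega)/4$. The two components with $I=\{i\}$ and $\omega=\eta_i\xi_i$ have total weight at least $1/(4\Lambda)$.

By property 1 and the Paley–Zygmund inequality, $\langle y,\omega\rangle^2\ge y^\top\Sigma y/2$ with $\nu$-probability at least $1/48$. Hence $\mathbb E_\nu\chi(\langle y,\omega\rangle)^2\ge b^2/96$.

Apply Lemma 8 to every camouflage component with $\alpha=\langle y,\omega\rangle$, keeping the negative term only when $|I|\le1$. Since $4\cdot96\cdot256<10^5$, their total contribution is at most
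$$\frac{w_{\rm tot}}{R^2}-10^{-5}b^2-\sum_i\frac{b_i^2}{1024\Lambda}.\tag{6}$$

*Signal component.* We claim that
$$\mathbb E_\mu[U_i\,\chi(Z)]\le\delta b_i+\frac\kappa\Lambda(b^2+b_i^2).$$
If $b=1$ or $b_i=1$, this follows from $|U_i|\le\kappa/\Lambda$. Otherwise, the equality of the covariances gives
$$\mathbb E_\mu[U_iZ]=\delta\,y^\top\Sigma\Sigma^+\xi_i=\delta\langle y,\xi_i\rangle\le\delta b_i .$$
The claim then follows from $|\chi(z)-z|\le z^2$ and $\mathbb E_\mu Z^2=b^2$.

We also have $\mathbb E_\mu\chi(Z)=0$, $\mathbb E_\mu\chi(Z)^2\le b^2$ and $0\le H\le2$. The signal component therefore contributes at most
$$\sum_i\Big(\delta b_i+\frac\kappa\Lambda b_i^2\Big)+(\kappa+8\varepsilon)b^2+\kappa^2b.\tag{7}$$

*Combining the components.* Since $\kappa\le1/2048$ and $\kappa+8\varepsilon\le5\cdot10^{-6}$, the sum of (6) and (7) is at most
$$\frac{w_{\rm tot}}{R^2}+\sum_i\Big(\delta b_i-\frac{b_i^2}{2048\Lambda}\Big)+\big(\kappa^2b-5\cdot10^{-6}b^2\big).$$
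Maximizing each quadratic bounds this by
$$\frac{w_{\rm tot}}{R^2}+512\Lambda^2\delta^2+5\cdot10^4\kappa^4\le\frac{w_{\rm tot}+1}{R^2}.\qquad∎$$

### B.3 One query rarely exposes the true function

Say that a convex query *exposes* $f^\star$ if $f^\star$ has strictly smaller loss than every decoy.

**Lemma 10.** Condition on a history of contexts and rewards in which each context appears at most $\Lambda$ times. Any fixed convex query exposes $f^\star$ with probability at most $e^{-\varepsilon d/10}$.

*Proof.* Define the gain of a value $z$ at the context $x$ by
$$g_x(z)=\ell_x\big(\tfrac12\mathbf 1\big)-\ell_x\big(\tfrac12(\mathbf 1+\delta z)\big).$$
A subgradient of $\ell_x$ at $\frac12\mathbf 1$ provides a vector $y_x$ with $g_x(z)\le\langle y_x,z\rangle$. Put $Z_x=\langle y_x,\theta_x\rangle$ and $M_x=\max_{z\in\mathcal Z}g_x(z)\ge0$.

Let $\mathcal X_1$ consist of $d$ contexts with the largest values of $M_x$. The best decoy has total gain $\sum_{x\in\mathcal X_1}M_x$. If $\min_{x\in\mathcal X_1}M_x=0$, this decoy is optimal at every context, and $f^\star$ is not exposed. Otherwise, rescale the query so that this minimum equals $1$.

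For $x\notin\mathcal X_1$, we now have $g_x(\theta_x)\le\min(Z_x,1)$. For $x\in\mathcal X_1$, we have $g_x(\theta_x)-M_x\le-\mathbb I\{Z_x\le0\}$. Exposure therefore requires
$$Y:=\sum_{x\notin\mathcal X_1}\min(Z_x,1)-\sum_{x\in\mathcal X_1}\mathbb I\{Z_x\le0\}>0 .$$

The prior and the likelihood both factor over contexts, so the $Z_x$ are conditionally independent. By (5) and Lemma 9,
$$\mathbb E\,e^{\varepsilon\min(Z_x,1)}\le e^{2\varepsilon/R^2},\qquad\mathbb E\,e^{-\varepsilon\mathbb I\{Z_x\le0\}}\le1-\frac{1-e^{-\varepsilon}}4\le e^{-\varepsilon/8}.$$
Since $R^2\ge81T/d$, we conclude that
$$\Pr(Y>0)\le\mathbb E\,e^{\varepsilon Y}\le\exp\Big(\frac{2\varepsilon T}{R^2}-\frac{\varepsilon d}8\Big)\le e^{-\varepsilon d/10}.\qquad∎$$

### B.4 Proof of Theorem 3

**The oracles.** The offline oracle returns the first minimizer in a fixed ordering that lists the decoys first.

Each online copy runs exponential weights on $\mathcal F_0$. After every batch, it tests whether its cumulative square loss, viewed as a convex query, exposes $f^\star$. The first time this happens, it restarts with exponential weights on $\mathcal F$.

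This online oracle is valid. Before the batch that triggers the restart, some decoy is a best function in $\mathcal F$, so the regret up to that point is at most $2B\log N$. The triggering batch costs at most $B$, and the remaining batches cost at most $2B\log N$. The total is at most $5B\log N$.

**An ideal game.** Run the learner with the same random seed, contexts and rewards, but let all oracles use only $\mathcal F_0$. Enforce the same budget of $Q\le N^{c/\log^2T}$ calls. The two games coincide unless some call in the ideal game exposes $f^\star$.

Some context appears more than $\Lambda$ times with probability at most $T/\Lambda!\le T^{-7}$. Condition on the seed and on a context sequence for which this does not happen.

In the ideal game, the rewards observed so far determine whether the $i$-th call is made at the present time, and what its query is. Conditioning on these rewards, Lemma 10 shows that the $i$-th call exposes $f^\star$ with probability at most $e^{-\varepsilon d/10}$.

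We have $\varepsilon d\gtrsim\log N/\log^2T$. Choosing $c$ small and then $C$ large gives $Qe^{-\varepsilon d/10}\le T^{-7}$. The games therefore differ with probability at most $2T^{-7}$.

**The regret.** In round $t$, the context is new with probability $(1-1/T)^{t-1}\ge1/e$. In that case, $\theta_{x_t}$ has its symmetric prior law and is independent of the action played in the ideal game. The expected regret of the round is then
$$\frac\delta2\,\mathbb E\max_s\langle\theta_{x_t},s\rangle\ge\frac\delta2\cdot\frac W{16L}.$$
Here the signal type contributes through property 3 of Lemma 7, and the camouflage type contributes a nonnegative amount by symmetry. Regret is nonnegative in all other rounds. The expected regret in the ideal game is thus at least $\delta WT/(100L)$.

The total regret never exceeds $\delta mRT\le\delta T^3$. Hence, in the real game,
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{\delta WT}{100L}-2\delta T^{-4}\ge\frac{\delta WT}{200L}\gtrsim\frac{W\sqrt{dT}}{\Lambda^3L}\gtrsim\frac{W\sqrt{T\log N}}{\log^4T}.$$

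This is an average over the hidden variables, so it holds for some fixed value of them. That value fixes the class, the oracles, and a realizable environment with i.i.d. pairs $(x_t,r_t)$. ∎

## Appendix C: Proof of Proposition 4

Let $s_f(x)$ be a greedy action for $f$ at $x$. Maintain exponential weights $q_t$ on $\mathcal F$ with rate $\eta$, and put $\bar q_t=\mathbb E_{f\sim q_t}s_f(x_t)$. Dependent rounding (Gandhi et al., 2006) produces an $m$-set $s_t$ with mean $\bar q_t$ such that $\mathbb E[s_t(a)s_t(b)]\le\bar q_t(a)\bar q_t(b)$ for $a\ne b$. Play $s_t$, and update the weights with the losses
$$\hat\ell_t(f)=\sum_{a\in s_f(x_t)}\frac{(1-r_t(a))\,s_t(a)}{\bar q_t(a)}\ge0 .$$

This estimate has conditional mean $m-\langle f^\star(x_t,\cdot),s_f(x_t)\rangle$. Its conditional second moment is at most $m^2+\sum_{a\in s_f(x_t)}1/\bar q_t(a)$, which averages to at most $m^2+A$ under $q_t$.

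For nonnegative losses, exponential weights satisfies
$$\sum_t\big(\mathbb E_{q_t}\hat\ell_t(f)-\hat\ell_t(f^\star)\big)\le\frac{\log N}\eta+\frac\eta2\sum_t\mathbb E_{q_t}\hat\ell_t(f)^2 .$$
Taking expectations and setting $\eta=\sqrt{2\log N/((A+m^2)T)}$ proves the bound. ∎
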